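# On accelerating split common fixed point problems: a dichotomy for Lipschitzian quasi-nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Split common fixed point problem; Quasi-nonexpansive operator; Oracle complexity; Strong convergence; Split variational inequality problem

## Abstract

We ask how many applications of the linear operator and its adjoint are needed to solve the split common fixed point problem approximately, if the two nonlinear operators may be evaluated any finite number of times. We consider deterministic methods in infinite-dimensional Hilbert spaces. The operators come from any class of quasi-nonexpansive operators that has a common Lipschitz constant, contains the firmly nonexpansive operators with fixed points, and is closed under products and similarities. Only two answers are possible. The best worst-case residual after $n$ applications has order $1/n$ if, uniformly over the class, the segment from an approximate fixed point to a fixed point consists of approximate fixed points. Otherwise it has order $1/\sqrt n$. For the class of all $L$-Lipschitzian quasi-nonexpansive operators, $1\le L\le2$, the order is $1/n+(L-1)^{1/4}/\sqrt n$, with or without demiclosedness. A strongly convergent algorithm attains these orders. It gives the order $1/n$ for monotone Lipschitzian split variational inequalities and for split common null point problems.

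## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given operators $U$ on $\mathcal H_1$ and $T$ on $\mathcal H_2$, the *split common fixed point problem* (SCFP) of Censor and Segal [7] asks for a point of

$$\Gamma:=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(T)\}.$$

For metric projections $U$ and $T$ this is the split feasibility problem of Censor and Elfving [6], which Byrne's CQ algorithm [4] solves using $A$ only through products with $A$ and $A^*$. Moudafi [12] proved weak convergence of a scheme of this kind for quasi-nonexpansive operators. Kraikaew and Saejung obtained strong convergence.

**Theorem 1.1.** (See [10].) *Let $U$ be strongly quasi-nonexpansive, let $T$ be quasi-nonexpansive, and let $I-U$ and $I-T$ be demiclosed at zero. If $\Gamma\ne\emptyset$, $0<\gamma\|A\|^2<1$, and $\alpha_n\in\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the iterates*

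$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)U\bigl(x_n+\gamma A^*(T-I)Ax_n\bigr)$$

*converge strongly to $P_\Gamma x_0$.*

They used this theorem to treat split variational inequalities, split null point problems and Moudafi's split feasibility problem at once. We study what this generality costs in applications of $A$ and $A^*$, which are often the expensive operations in image reconstruction.

For Lipschitzian operators, the best iterate of Moudafi's scheme has residual $O(1/\sqrt n)$ after $n$ applications. For metric projections, Nesterov's acceleration [1,14] gives $O(1/n)$, and this is optimal already for linear equations [13]. Now the SCFP is itself a split feasibility problem, because $\operatorname{Fix}(U)$ and $\operatorname{Fix}(T)$ are closed and convex. Moreover, the theorem of Saejung [16] behind Theorem 1.1 produces the projections onto these sets as strong limits, without using $A$. This suggests that long enough inner loops with $U$ and $T$ should always give the order $1/n$.

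We show that this is false, and we determine when it is true. Our results concern deterministic methods in infinite-dimensional spaces, and the *admissible* classes of Definition 2.2, whose members share a Lipschitz constant.

- For every admissible class the optimal order is either $1/n$ or $1/\sqrt n$. A geometric condition on approximate fixed points, the *segment property*, decides which (Theorem 3.2).
- For $L$-Lipschitzian quasi-nonexpansive operators, $1\le L\le2$, the optimal order is $1/n+(L-1)^{1/4}/\sqrt n$ (Theorem 3.3). So for each fixed $L>1$, no inner loop and no stopping rule can improve the order of Moudafi's scheme, even under the hypotheses of Theorem 1.1.
- The optimal orders are attained by an algorithm that converges strongly to $P_\Gamma x_0$ (Theorem 3.4). The extragradient operators of [10] have the segment property, although they need not be nonexpansive (Section 4).

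We mention the closest earlier work. Park and Ryu [15] determined the exact number of evaluations needed for one nonexpansive operator. The sliding method of Lan and Ouyang [11] saves evaluations of a smooth convex term by evaluating a monotone operator more often. Inexact accelerated methods [17] require projections of prescribed accuracy. Neither monotonicity nor such accuracy is available for quasi-nonexpansive operators.

Our algorithm combines the accelerated recursion of [1] with the shrinking projections of [2,18]. Bruck [3] studied convex combinations of approximate fixed points of nonexpansive operators, and acceleration for star-convex functions appears in [9]. Our lower bound uses a resisting oracle for $A$ as in [13] and a transition-layer estimate like that of [5]. Its main new ingredient is Lemma 3.9, which hides a nearly stationary operator behind finitely many exact values of a firmly nonexpansive one.

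## 2. Definitions and preliminaries

All Hilbert spaces are real and separable. For an operator $S:\mathcal H\to\mathcal H$ we write $\rho_S(x):=\|x-Sx\|$. If $S$ is $L$-Lipschitzian, then $\rho_S$ is $(1+L)$-Lipschitzian. For a convex combination $z=\sum\omega_iv_i$ and any $y$,

$$\sum\omega_i\|y-v_i\|^2=\|y-z\|^2+\sum\omega_i\|z-v_i\|^2. \tag{1}$$

We also use the Kirszbraun–Valentine theorem [19]: a Lipschitzian map from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant.

**Definition 2.1.** An operator $S:\mathcal H\to\mathcal H$ is:

- *quasi-nonexpansive* if $\operatorname{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(S)$;
- *directed* if $2S-I$ is quasi-nonexpansive;
- *firmly nonexpansive* if $2S-I$ is nonexpansive.

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $\rho_S(x_n)\to0$ imply $Sx=x$.

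**Definition 2.2.** A class $\mathcal C$ of quasi-nonexpansive operators, acting on various Hilbert spaces, is *admissible* if:

- its members are $L$-Lipschitzian for a common $L\ge1$;
- it contains every firmly nonexpansive operator that has a fixed point;
- $S_1\times S_2\in\mathcal C$ whenever $S_1,S_2\in\mathcal C$;
- $\Phi S\Phi^{-1}\in\mathcal C$ whenever $S\in\mathcal C$ and $\Phi$ is a similarity, that is, $\Phi x=tOx+h$ with $t>0$ and $O$ a surjective linear isometry.

Examples are the class $\mathcal Q_L$ of all $L$-Lipschitzian quasi-nonexpansive operators, and its subclass $\mathcal D_L$ of directed operators $S$ for which $I-S$ is demiclosed at zero.

**Definition 2.3.** A class $\mathcal C$ has the *segment property* if for all $D,\eta>0$ there is $\delta>0$ such that, for all $S\in\mathcal C$, all $p\in\operatorname{Fix}(S)$ and all $a$,

$$\|a-p\|\le D\ \text{ and }\ \rho_S(a)\le\delta\quad\Longrightarrow\quad\rho_S(z)\le\eta\ \text{ for all }z\in[a,p].$$

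**Proposition 2.4.** *Fix $M\ge0$. The quasi-nonexpansive operators $S$ satisfying*

$$\|Sx-Sy\|^2\le\|x-y\|^2+M\rho_S(x)\rho_S(y)\quad\text{for all }x,y$$

*form a class with the segment property. In particular, so do the nonexpansive operators with fixed points.*

**Proof.** Let $a,p$ be as in Definition 2.3 and let $z=(1-t)a+tp$ with $t\in[0,1]$. Since $\rho_S(z)\le2D$, we have $\|Sz-a\|\le\|z-a\|+\gamma$, where $\gamma:=\delta+\sqrt{2MD\delta}$. By (1),

$$\rho_S(z)^2=(1-t)\bigl(\|Sz-a\|^2-\|z-a\|^2\bigr)+t\bigl(\|Sz-p\|^2-\|z-p\|^2\bigr)\le2D\gamma+\gamma^2 .$$

The right side tends to $0$ with $\delta$. $\square$

We next describe the model of computation. An *instance* for $\mathcal C$ consists of $U,T\in\mathcal C$, a linear operator $A$ and a point $x_0\in\mathcal H_1$ such that

$$\|A\|\le1,\qquad\Gamma\ne\emptyset,\qquad\operatorname{dist}(x_0,\Gamma)\le1 .$$

For admissible classes, other bounds on $\|A\|$ and on the distance reduce to these by scaling. The *residual* of $x\in\mathcal H_1$ is

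$$r(x):=\bigl(\|x-Ux\|^2+\|Ax-TAx\|^2\bigr)^{1/2}.$$

A *method* is a deterministic rule which, given $x_0$ and the answers received so far, either outputs a point or requests one exact value $Ux$, $Ty$, $Ax$ or $A^*y$. Requests of the first two kinds are *evaluations*, and those of the last two kinds are *applications*. No continuity or linear span condition is imposed.

**Definition 2.5.** Let $\mathcal H_1=\mathcal H_2=\ell_2$. We denote by $R_n(\mathcal C)$ the infimum of all $\varepsilon$ for which there is a method that, on every instance for $\mathcal C$, makes finitely many evaluations and at most $n$ applications, and outputs a point $\hat x$ with $r(\hat x)\le\varepsilon$.

The number of evaluations may depend on the instance and need not be bounded.

**Lemma 2.6.** *Let $C_0\supset C_1\supset\cdots\supset F$ be nonempty closed convex sets and let $x_k:=P_{C_k}x$. Then $\sum\|x_{k+1}-x_k\|^2\le\operatorname{dist}(x,F)^2$ and $\{x_k\}$ converges strongly. If the limit belongs to $F$, it equals $P_Fx$.*

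**Proof.** For $k\ge j$ we have $x_k\in C_j$, so $\|x_k-x_j\|^2\le\|x_k-x\|^2-\|x_j-x\|^2$. Also $\|x_k-x\|\le\operatorname{dist}(x,F)$. All assertions follow. $\square$

## 3. Main results

We start with a known strong convergence theorem.

**Theorem 3.1.** (See [2,18].) *Let $S:\mathcal H\to\mathcal H$ be continuous and quasi-nonexpansive, and let $h\in\mathcal H$. Define the shrinking sequence of $h$ by $D_0:=\mathcal H$ and*

$$h^{(j)}:=P_{D_j}h,\qquad D_{j+1}:=\{q\in D_j:\|Sh^{(j)}-q\|\le\|h^{(j)}-q\|\}.$$

*Then $h^{(j)}\to P_{\operatorname{Fix}(S)}h$ strongly, and*

$$\langle h-h^{(j)},p-h^{(j)}\rangle\le0\quad\text{for all }j\text{ and all }p\in\operatorname{Fix}(S). \tag{2}$$

Indeed, $\operatorname{Fix}(S)\subset D_j$ and $\rho_S(h^{(j)})\le2\|h^{(j+1)}-h^{(j)}\|$, so Lemma 2.6 applies.

Our two main theorems are the following.

**Theorem 3.2.** *For every admissible class $\mathcal C$ there are $c_1,c_2>0$ such that the following holds for all $n\ge1$.*

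- (a) *If $\mathcal C$ has the segment property, then $c_1/n\le R_n(\mathcal C)\le c_2/n$.*
- (b) *If it does not, then $c_1/\sqrt n\le R_n(\mathcal C)\le c_2/\sqrt n$.*

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that, for $1\le L\le2$ and $n\ge1$,*

$$c_1\left(\frac1n+\frac{(L-1)^{1/4}}{\sqrt n}\right)\le R_n(\mathcal D_L)\le R_n(\mathcal Q_L)\le c_2\left(\frac1n+\frac{(L-1)^{1/4}}{\sqrt n}\right).$$

### 3.1. A strongly convergent algorithm

The upper bounds do not require admissibility.

**Theorem 3.4.** *Let $L\ge1$ and $\mathcal C\subset\mathcal Q_L$. Put $\sigma:=0$ if $\mathcal C$ has the segment property, and $\sigma:=\sqrt{L^2-1}$ otherwise. There is an algorithm, depending only on $\mathcal C$ and $L$, with the following properties on every instance for $\mathcal C$.*

- (a) *It generates a sequence $\{\xi_k\}$ that converges strongly to $P_\Gamma x_0$.*
- (b) *For each $n\ge1$, after finitely many evaluations and at most $n$ applications, it provides a point $\hat x$ with*

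$$r(\hat x)\le600L\left(\frac1n+\sqrt{\frac\sigma n}\right).$$

We work in $\mathcal H_1\times\mathcal H_2$ and put

$$S:=U\times T,\qquad K(x,y):=\frac{Ax-y}{\sqrt2},\qquad\tilde x:=(x,Ax).$$

Then $S\in\mathcal Q_L$, $\|K\|\le1$, and $\Omega:=\operatorname{Fix}(S)\cap\ker K=\{\tilde x:x\in\Gamma\}$. For $z=(x,y)$ we have $\|\tilde x-z\|=\sqrt2\|Kz\|$, and hence

$$r(x)=\rho_S(\tilde x)\le\rho_S(z)+\sqrt2(1+L)\|Kz\|. \tag{3}$$

A *block of length $m$ from $a$* is the following recursion. Put $z_0=v_0=a$ and $\alpha_i:=2/(i+1)$. For $i=1,\dots,m$, let

$$\begin{cases}y_i=(1-\alpha_i)z_{i-1}+\alpha_iv_{i-1},\\ h_i=v_{i-1}-\frac i2K^*Ky_i,\\ v_i=\text{some term of the shrinking sequence of }h_i,\\ z_i=(1-\alpha_i)z_{i-1}+\alpha_iv_i.\end{cases}$$

A block uses $2m$ applications. We have $z_m=\sum_{i=1}^m\omega_iv_i$ with $\omega_i=2i/(m(m+1))$, and we put $\Delta:=\sum\omega_i\|v_i-z_m\|^2$.

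**Lemma 3.5.** *However the terms $v_i$ are chosen, every $p\in\Omega$ satisfies $\|v_i-p\|\le\|a-p\|$ for all $i$, and*

$$\frac{m^2}4\|Kz_m\|^2+\|v_m-p\|^2\le\|a-p\|^2,\qquad\Delta+\|z_m-p\|^2\le\|a-p\|^2. \tag{4}$$

**Proof.** Put $\varphi:=\frac12\|K\cdot\|^2$ and $\beta_i:=i(i+1)/4$. Then $\beta_i\alpha_i=i/2=\beta_i-\beta_{i-1}$ and $\beta_i\alpha_i^2\le1$. Let $g:=K^*Ky_i$ and $l(z):=\varphi(y_i)+\langle g,z-y_i\rangle$, so that $l\le\varphi\le l+\frac12\|\cdot-y_i\|^2$. Since $z_i-y_i=\alpha_i(v_i-v_{i-1})$ and $l(p)\le\varphi(p)=0$,

$$\begin{aligned}\beta_i\varphi(z_i)&\le\beta_{i-1}l(z_{i-1})+\tfrac i2\,l(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\\&\le\beta_{i-1}\varphi(z_{i-1})+\tfrac i2\langle g,v_i-p\rangle+\tfrac12\|v_i-v_{i-1}\|^2 .\end{aligned}$$

By (2),

$$\tfrac i2\langle g,v_i-p\rangle\le\langle v_{i-1}-v_i,v_i-p\rangle=\tfrac12\bigl(\|v_{i-1}-p\|^2-\|v_i-p\|^2-\|v_i-v_{i-1}\|^2\bigr).$$

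Thus $\beta_i\|Kz_i\|^2+\|v_i-p\|^2$ is nonincreasing in $i$. This gives the bound on $v_i$ and the first inequality in (4). The second follows from (1) with $y=p$. $\square$

The lemma makes $Kz_m$ small without any accuracy requirement on the inner loops. It remains to make the average $z_m$ an approximate fixed point.

**Lemma 3.6.** *Suppose that $\operatorname{dist}(a,\Omega)\le\sqrt2$ and $0<\varepsilon\le1$. Using finitely many evaluations, the terms $v_i$ can be chosen so that*

$$\rho_S(z_m)\le\sigma\sqrt\Delta+\varepsilon .$$

**Proof.** *Case 1: $\sigma=\sqrt{L^2-1}$.* Let $v_i$ be the first term with $\rho_S(v_i)\le\delta:=\varepsilon^2/(4L)$, which exists by Theorem 3.1. Then $\|Sz_m-v_i\|\le L\|z_m-v_i\|+\delta$. By (1) and Minkowski's inequality,

$$\rho_S(z_m)^2+\Delta=\sum\omega_i\|Sz_m-v_i\|^2\le(L\sqrt\Delta+\delta)^2 .$$

Since $\Delta\le2$ by (4), we get $\rho_S(z_m)^2\le\sigma^2\Delta+\varepsilon^2$.

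*Case 2: $\mathcal C$ has the segment property.* Put $\delta_m:=\varepsilon$. For $i=m,\dots,2$, let $\delta_{i-1}$ be the number given by Definition 2.3 for $D=m+3$ and $\eta=\delta_i/2$. Let $v_i$ be the first term $v$ of the shrinking sequence of $h_i$ for which

$$\rho_S\bigl((1-\alpha_i)z_{i-1}+\alpha_iv\bigr)\le\delta_i. \tag{5}$$

We show by induction that such a term exists. By strong convergence and continuity, the left side of (5) tends to $\rho_S(z)$, where

$$z:=(1-\alpha_i)z_{i-1}+\alpha_iq,\qquad q:=P_{\operatorname{Fix}(S)}h_i .$$

For $i=1$ we have $z=q$, so the limit is $0$.

Let $i>1$ and $p:=P_\Omega a$. By Lemma 3.5 for the steps already made, $v_{i-1}$, $z_{i-1}$ and $y_i$ lie within $\sqrt2$ of $p$. As $Kp=0$, it follows that $\|q-p\|\le\|h_i-p\|\le\sqrt2(1+m/2)$, and so $\|z_{i-1}-q\|\le m+3$. Also $\rho_S(z_{i-1})\le\delta_{i-1}$. The segment property, applied to $U$ and to $T$, gives $\rho_S(z)\le\delta_i/\sqrt2<\delta_i$. Hence (5) holds after finitely many evaluations. For $i=m$ it reads $\rho_S(z_m)\le\varepsilon$. $\square$

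**Proof of Theorem 3.4.** Put $M:=\lceil1/\sigma\rceil$, with $M=\infty$ if $\sigma=0$. Let

$$m_k:=\min\{2^k,M\},\qquad\varepsilon_k:=\frac1{(k+1)m_k},\qquad C_0:=\mathcal H_1 .$$

Stage $k\ge0$ consists of three steps.

1. Put $x_k:=P_{C_k}x_0$. Run a block of length $m=m_k$ from $a=\tilde x_k$, as in Lemma 3.6 with $\varepsilon=\varepsilon_k$.
2. Let $\xi_k$ be the first component of $z_m$, and compute $r(\xi_k)$.
3. Let $C_{k+1}$ be the set of all $x\in C_k$ such that both inequalities in (4) hold with $p=\tilde x$.

Each inequality in step 3 is affine in $x$, and its coefficients are found with one application of $A^*$. So the stage uses at most $2m_k+4\le6m_k$ applications. By induction and Lemma 3.5, $\Gamma\subset C_k$. Therefore $\|x_k-P_\Gamma x_0\|\le1$, and Lemma 3.6 is applicable at every stage.

Put $d_k:=\|x_{k+1}-x_k\|$. Lemma 2.6 gives $\sum d_k^2\le1$. Since $x_{k+1}\in C_{k+1}$, the inequalities (4) hold with $p=\tilde x_{k+1}$, and their right side is then at most $2d_k^2$. Hence, in stage $k$,

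$$\|Kz_m\|\le\frac{2\sqrt2\,d_k}{m_k},\qquad\Delta\le2d_k^2,\qquad\|\xi_k-x_{k+1}\|\le\sqrt2\,d_k .$$

Using (3), Lemma 3.6 and $m_k\sigma\le1+L$, we obtain

$$m_kr(\xi_k)\le(\sqrt2+4)(1+L)d_k+\frac1{k+1}\le11Ld_k+\frac1{k+1}.$$

Consequently

$$\sum_{k\ge0}m_k^2\,r(\xi_k)^2\le(13L)^2. \tag{6}$$

(a) By Lemma 2.6, $\{x_k\}$ converges strongly, and $\{\xi_k\}$ has the same limit. Since $r$ is continuous and $r(\xi_k)\to0$, the limit belongs to $\Gamma$. So it is $P_\Gamma x_0$.

(b) For $n<6$ take $\hat x=x_0$, for which $r(x_0)\le2\sqrt2$. Otherwise let $k$ be maximal with $s:=m_0+\dots+m_k\le n/6$. Let $\hat x$ be a point of least residual among $\xi_0,\dots,\xi_k$. Since $m_{k+1}\le2s$, we have $s>n/18$.

The numbers $m_i$ smaller than $m_k$ are distinct powers of $2$, so their sum is less than $2m_k$. Thus the terms equal to $m_k$ contribute at least $s/3$ to $s$. Moreover, either $m_k=M$ or $m_k=2^k>s/2$. Therefore

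$$\sum_{i\le k}m_i^2\ge\frac s3\min\Bigl\{M,\frac s2\Bigr\}\ge\min\Bigl\{\frac{nM}{54},\frac{n^2}{1944}\Bigr\}.$$

Together with (6) and $1/M\le\sigma$, this proves (b). $\square$

### 3.2. A lower bound for all deterministic methods

Let $J\subset[0,1]$ be a closed interval of length $\lambda>0$, and let $\eta\ge0$. We say that $\mathcal C$ has the *barrier* $(J,\eta)$ if for every $\delta>0$ there are $S\in\mathcal C$ and a unit vector $u\in\operatorname{Fix}(S)$ such that

$$\|S0\|\le\delta,\qquad\rho_S(tu)\ge\eta\quad\text{for all }t\in J. \tag{7}$$

**Theorem 3.7.** *If an admissible class $\mathcal C$ has the barrier $(J,\eta)$, then*

$$R_n(\mathcal C)^2\ge\frac1{64}\max\left\{\frac1{(n+1)^2},\ \frac{\lambda\min\{\lambda,\eta\}}{n+1}\right\}.$$

*The bound holds already for instances with $U=I$ and $x_0=0$.*

We shall build $T$ while the method runs, inserting one factor of the form (7) at each application. No insertion may change an earlier answer. The next two lemmas make this possible.

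A *record* in an infinite-dimensional Hilbert space $Y$ consists of a finite, possibly empty, list $(q_1,g_1),\dots,(q_m,g_m)$ in $Y\times Y$ and a point $w\in Y$, such that, with $(q_0,g_0):=(w,0)$:

- (R1) $\|g_i-g_j\|^2<\langle g_i-g_j,q_i-q_j\rangle$ for $0\le i<j\le m$;
- (R2) $g_i\notin\operatorname{span}\{q_1,\dots,q_i,g_1,\dots,g_{i-1}\}$ for $1\le i\le m$.

Condition (R1) says that $q_0,\dots,q_m$ are distinct and that the map $q_i\mapsto q_i-2g_i$ has Lipschitz constant less than $1$. It survives small perturbations of the vectors. One should think of $g_i$ as $q_i-Nq_i$, where $N$ is firmly nonexpansive and fixes $w$.

**Lemma 3.8.** *Let a record in $Y$, a finite set $X\subset Y$, a number $\tau>0$ and a point $q\in Y\setminus\{q_1,\dots,q_m\}$ be given. There are $g,w'\in Y$ with $\|w'-w\|\le\tau$ and $w'-w\perp X$ such that appending $(q,g)$ and replacing $w$ by $w'$ gives a record.*

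**Proof.** Move $w$ slightly in a direction orthogonal to $X$, to a point $w'\ne q$ for which (R1) still holds. Extend the map $q_i\mapsto q_i-2g_i$, where now $q_0=w'$, to the point $q$ with the same Lipschitz constant. Write the new value as $q-2g$. The longer list satisfies (R1). To obtain (R2), add to $g$ a sufficiently small nonzero vector orthogonal to all the vectors in that list. $\square$

**Lemma 3.9.** *Let a record in $Y$, a finite set $X\subset Y$, and numbers $\tau>0$ and $L\ge1$ be given. There is $\delta>0$ with the following property.*

*Let $S$ be an $L$-Lipschitzian operator on a Hilbert space $W$ with $\|S0\|\le\delta$, and let $u\in W$ be a unit vector. Then there are a linear isometry $V:W\to Y$, with $Y':=Y\ominus V(W)$ infinite-dimensional, and a point $w'\in Y'$, such that:*

- (a) *$V^*g_i=(I-S)V^*q_i$ for $1\le i\le m$;*
- (b) *the pairs $(P_{Y'}q_i,P_{Y'}g_i)$, $1\le i\le m$, and the point $w'$ form a record in $Y'$;*
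- (c) *$\|w'-w\|\le\tau$ and $Vu+w'-w\perp X$.*

**Proof.** List the vectors $q_1,g_1,\dots,q_m,g_m$, followed by $w$ and the elements of $X$. Let $E$ be their span. Delete each vector that lies in the span of its predecessors. What remains is a basis of $E$, and by (R2) it contains every $g_i$.

Define a linear map $\Lambda:E\to W$ on this basis, in order, by

$$\Lambda g_i:=(I-S)\Lambda q_i,$$

and by $\Lambda=0$ on the other basis vectors. This is legitimate because $q_i$ is a combination of basis vectors preceding $g_i$. Since $\|(I-S)z\|\le\delta+(1+L)\|z\|$, induction along the basis gives $\|\Lambda\|\le c\delta$. Here $c$ depends only on the record, $X$ and $L$. The same is true of the constants in the terms $O(\delta)$ below. Assume that $c\delta\le1/2$.

Choose a linear isometry $V_0:W\to Y\ominus E$ whose range has infinite codimension. Put

$$G:=(I-\Lambda\Lambda^*)^{1/2},\qquad V:=\Lambda^*+V_0G .$$

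The two summands of $V$ have orthogonal ranges, so $V^*V=\Lambda\Lambda^*+G^2=I$. The space $Y'$ contains $Y\ominus(E\oplus V_0(W))$, so it is infinite-dimensional. Moreover $V^*=\Lambda$ on $E$, which proves (a).

Next put

$$d:=V_0G^{-1}(u-\Lambda w),\qquad w':=w+d-Vu .$$

Then $V^*w'=\Lambda w+(u-\Lambda w)-u=0$, so $w'\in Y'$. The vector $Vu+w'-w=d$ is orthogonal to $E$, and hence to $X$. Both $d$ and $Vu$ are within $O(\delta)$ of $V_0u$, so $\|w'-w\|=O(\delta)$. This proves (c) for small $\delta$.

Finally, $\|P_{Y'}z-z\|=\|\Lambda z\|\le c\delta\|z\|$ for $z\in E$. Thus $P_{Y'}$ is injective on $E$, which preserves (R2). All vectors of the record move by $O(\delta)$, which preserves (R1) for small $\delta$. This proves (b). $\square$

**Proof of Theorem 3.7.** Consider a method as in Definition 2.5 that guarantees residual $\varepsilon$. Put $D:=\sqrt{n+1}$. Call $(T,A)$ *valid* if $T\in\mathcal C$, $\|A\|\le4$, and $Ax\in\operatorname{Fix}(T)$ for some $x$ with $\|x\|\le D$.

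For a valid pair, run the method with $x_0=0$, $U=I$, the linear operator $A/4$ and the operator $y\mapsto T(4Dy)/(4D)$, and multiply its output by $D$. We obtain a method which halts on every valid pair after at most $n$ applications, with

$$\rho_T(A\hat x)\le4D\varepsilon. \tag{8}$$

We answer the requests of this method as follows. Put $\tau:=1/(2(1+L)D)$.

*Step 1: the data maintained.* After $j$ applications we have:

- orthonormal vectors $e_1,\dots,e_j\in\mathcal H_1$ and $b_0,\dots,b_j\in\mathcal H_2$;
- operators $S_i\in\mathcal C$ on spaces $W_i$ and unit vectors $u_i\in\operatorname{Fix}(S_i)$, for $1\le i\le j$, with $\rho_{S_i}(tu_i)\ge\eta$ for $t\in J$;
- linear isometries $V_i:W_i\to\mathcal H_2$ and an orthogonal decomposition
$$\mathcal H_2=\operatorname{span}\{b_0,\dots,b_j\}\oplus V_1(W_1)\oplus\dots\oplus V_j(W_j)\oplus Y,\qquad\dim Y=\infty;$$
- a record in $Y$, with point $w$.

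We keep the following invariant. For every request $Ty$ made so far, the record contains a pair $(q,g)$ with $q=P_Yy$, and the answer that was given equals

$$b_0+\sum_{i\le j}V_iS_iV_i^*y+(q-g). \tag{9}$$

Initially $j=0$, $b_0$ is any unit vector, $Y=b_0^\perp$, the list is empty and $w=0$. Whenever Lemma 3.8 or Lemma 3.9 is used, $X$ is the set of projections onto $Y$ of the vectors submitted to $A^*$ so far, including the current request. The $l$th use of either lemma is made with tolerance $2^{-l}\tau$. Thus the total movement of $w$ is at most $\tau$.

*Step 2: answering a request $Ty$.* If $q:=P_Yy$ is not the first entry of a listed pair, append a pair $(q,g)$ by Lemma 3.8. Return (9).

*Step 3: answering the $j$th application.* Choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all vectors submitted to $A$ so far. Choose a unit vector $b_j\in Y$ orthogonal to $X$ and to all vectors of the record, and replace $Y$ by $Y\ominus\mathbb Rb_j$. This preserves the invariant.

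Take $\delta$ from Lemma 3.9, then $(S_j,u_j)$ from (7), and then $V_j$, $Y'$ and $w'$ from that lemma. Replace $Y$ and its record by $Y'$ and the projected record. By Lemma 3.9(a), every old pair satisfies

$$q-g=V_jS_jV_j^*q+(P_{Y'}q-P_{Y'}g).$$

Also $V_j^*q=V_j^*y$ for the corresponding request $y$. So the invariant is again preserved.

Let $w_j$ be the present value of $w$, with $w_0:=0$, and put

$$c_j:=b_{j-1}-b_j+V_ju_j+w_j-w_{j-1}.$$

Answer a request $Ax$ by $\sum_{i\le j}\langle x,e_i\rangle c_i$, and a request $A^*y$ by $\sum_{i\le j}\langle y,c_i\rangle e_i$.

*Step 4: completing the instance.* One of three things happens. The method outputs a point $\hat x$, or it asks for an $(n+1)$st application, at which moment we stop, or it makes evaluations forever. Let $k\le n$ be the number of applications answered. In each case we construct a valid pair that agrees with all the answers.

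The space $Y$ does not change after the $k$th application. Let $w_{k+1}\in Y$ be the final value of $w$, or its limit in the third case. The listed pairs, together with $(w_{k+1},0)$, satisfy (R1) with non-strict inequalities. So $q\mapsto q-2g$ is well defined and nonexpansive on these points. By the extension theorem, there is a firmly nonexpansive $N:Y\to Y$ with $Nw_{k+1}=w_{k+1}$ and $Nq=q-g$ for all listed pairs.

Choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$, to the vectors submitted to $A$, and to $\hat x$ if there is an output. Put $c_{k+1}:=b_k+w_{k+1}-w_k$ and

$$Ty:=b_0+\sum_{i\le k}V_iS_iV_i^*y+NP_Yy,\qquad Ax:=\sum_{i\le k+1}\langle x,e_i\rangle c_i .$$

Up to a linear isometry, $T$ is the product of a constant operator, the operators $S_i$ and $N$. Hence $T\in\mathcal C$. Estimating separately the parts of the $c_i$ that involve $b_i$, $V_iu_i$ and $w_i$ gives $\|A\|\le2+1+\tau\le4$. Furthermore,

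$$A(e_1+\dots+e_{k+1})=b_0+\sum_{i\le k}V_iu_i+w_{k+1}\in\operatorname{Fix}(T).$$

So $(T,A)$ is valid.

The answers for $T$ are correct by the invariant. If the $j$th application was $Ax$, then $e_i\perp x$ for $i>j$, so its answer is correct. Suppose that it was $A^*y$, and let $i>j$. The vectors $b_j,b_{j+1},\dots$ are orthogonal to $y$. The rest of $c_i$ is a sum of vectors $w'-w$ from Lemma 3.8 and at most one vector $Vu+w'-w$ from Lemma 3.9. All of these were chosen after $y$ was submitted, so they are orthogonal to $y$. Hence $c_i\perp y$, and this answer is correct too.

The method is deterministic and halts on the valid pair $(T,A)$ after at most $n$ applications. Therefore only the first case occurs, and (8) holds.

*Step 5: the residual of the output.* Put $t_0:=1$ and $t_i:=\langle\hat x,e_i\rangle$ for $1\le i\le k+1$, so that $t_{k+1}=0$. Let

$$z:=\sum_{i=1}^kt_i(b_{i-1}-b_i+V_iu_i),\qquad\mathcal E:=\sum_{i=0}^k(t_{i+1}-t_i)^2+\sum_{i=1}^k\rho_{S_i}(t_iu_i)^2 .$$

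The coordinate of $z-Tz$ along $b_i$ is $t_{i+1}-t_i$, and its component in $V_i(W_i)$ has norm $\rho_{S_i}(t_iu_i)$. Thus $\rho_T(z)\ge\sqrt{\mathcal E}$.

Since $t_{k+1}=0$, the Cauchy–Schwarz inequality gives $|t_i|\le D\sqrt{\mathcal E}$ for all $i$. Taking $i=0$ shows that $\mathcal E\ge1/(n+1)$. It also follows that $\|A\hat x-z\|\le\tau D\sqrt{\mathcal E}$. By the choice of $\tau$,

$$\rho_T(A\hat x)\ge\tfrac12\sqrt{\mathcal E}. \tag{10}$$

Write $J=[s,s+\lambda]$. Let $i$ be the last index with $t_i\ge s+\lambda$, and let $i+m$ be the first later index with $t_{i+m}\le s$. The $m-1$ values in between belong to $J$. Therefore

$$\mathcal E\ge\frac{\lambda^2}m+(m-1)\eta^2 .$$

For $m=1$ the right side is $\lambda^2$. For $m\ge2$ it is at least $\lambda^2/m+m\eta^2/2\ge\lambda\eta$. Hence $\mathcal E\ge\lambda\min\{\lambda,\eta\}$.

By (8) and (10), $\varepsilon^2\ge\mathcal E/(64(n+1))$. The two lower bounds on $\mathcal E$ prove the theorem. $\square$

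### 3.3. Proofs of the main theorems

**Proof of Theorem 3.2.** Both upper bounds follow from Theorem 3.4. The identity on $\mathbb R$ shows that every admissible class has the barrier $([0,1],0)$. So Theorem 3.7 gives the lower bound in (a).

Suppose that the segment property fails. Then there are $D,\eta_0>0$, operators $S_k\in\mathcal C$, and points $p_k\in\operatorname{Fix}(S_k)$, $a_k$ and $z_k\in[a_k,p_k]$ such that

$$\|a_k-p_k\|\le D,\qquad\rho_{S_k}(a_k)\to0,\qquad\rho_{S_k}(z_k)>\eta_0 .$$

Since $\rho_{S_k}(z_k)\le2\|z_k-p_k\|$, we have $\|a_k-p_k\|\ge\eta_0/2$. Conjugate $S_k$ by the similarity $x\mapsto(x-a_k)/\|a_k-p_k\|$, keeping its name. We obtain unit vectors $u_k\in\operatorname{Fix}(S_k)$ and numbers $t_k\in[0,1]$ with

$$\|S_k0\|\to0,\qquad\rho_{S_k}(t_ku_k)\ge2\eta,\quad\text{where }\eta:=\frac{\eta_0}{2D}.$$

Pass to a subsequence along which $t_k$ converges. The functions $t\mapsto\rho_{S_k}(tu_k)$ are $(1+L)$-Lipschitzian. So for large $k$ they are at least $\eta$ on one fixed nondegenerate closed interval $J\subset[0,1]$. Thus $\mathcal C$ has the barrier $(J,\eta)$ with $\eta>0$, and Theorem 3.7 gives the lower bound in (b). $\square$

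**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.4, because $L^2-1\le3(L-1)$. The middle inequality holds because $\mathcal D_L\subset\mathcal Q_L$.

For the lower bound, put $\theta:=\sqrt{L-1}\in[0,1]$ and $\psi(t):=\theta\min\{\max\{t,0\},1\}$. Identify $\mathbb R^2$ with $\mathbb C$. For $0<\delta\le1/2$ define

$$Fz:=1+(1-\delta)(t-1)e^{\mathrm i\psi(t)}\quad(t=\operatorname{Re}z),\qquad S:=\tfrac12(I+F).$$

The curve $t\mapsto(t-1)e^{\mathrm i\psi(t)}$ has speed at most $\sqrt{1+\theta^2}\le L$. So $F$ and $S$ are $L$-Lipschitzian. Since $|Fz-1|\le(1-\delta)|z-1|$, the operator $F$ is quasi-nonexpansive with $\operatorname{Fix}(F)=\{1\}$, and $S$ is directed. Demiclosedness is automatic for a continuous operator on the plane. Hence $S\in\mathcal D_L$.

We have $S0=\delta/2$. For $t\in[1/3,2/3]$,

$$\rho_S(t)\ge\tfrac12|\operatorname{Im}Ft|\ge\tfrac1{12}\sin(\theta/3)\ge\theta/40 .$$

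Thus $\mathcal D_L$ has the barrier $([1/3,2/3],\theta/40)$, and Theorem 3.7 completes the proof. $\square$

**Remark 3.10.**

(1) The hard instances for $\mathcal D_L$ satisfy the hypotheses on the operators in Theorem 1.1. If the projections onto $\operatorname{Fix}(U)$ and $\operatorname{Fix}(T)$ could be evaluated exactly, Theorem 3.4 applied to them would give $r(\hat x)=O(1/n)$, since $\rho_S(x)\le2\operatorname{dist}(x,\operatorname{Fix}(S))$. So for $L>1$, the limits of the inner loops give a better order than any rule for truncating them.

(2) In case (b) of Theorem 3.2, Moudafi's scheme has the optimal order. For example, let $u_k=x_k+\frac12A^*(T-I)Ax_k$ and $x_{k+1}=\frac12(u_k+Uu_k)$. By [10, Corollary 3.4] and (1), for $p\in\Gamma$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\tfrac14\rho_T(Ax_k)^2-\tfrac14\rho_U(u_k)^2 .$$

As $\|u_k-x_k\|\le\frac12\rho_T(Ax_k)$, the sum $\sum r(x_k)^2$ is bounded in terms of $L$. So the best iterate has residual $O(1/\sqrt n)$.

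(3) The segment property does not require approximate fixed point sets to be nearly convex. On $\mathbb R^2$, let

$$F(s,t):=\bigl(\operatorname{sgn}(s)(|s|-|t|)_+,\ \operatorname{sgn}(t)(|t|-|s|)_+\bigr).$$

The operators $(1-\delta)F$, $0<\delta<1$, are quasi-nonexpansive and positively homogeneous, and they fix only $0$. Hence they have the segment property. The points $(1,0)$ and $(0,1)$ are moved by $\delta$, while their midpoint is moved by $1/\sqrt2$.

(4) We have not minimized the number of evaluations or the memory. The rule in Case 1 of Lemma 3.6, which also gives $\sigma=0$ when $L=1$, uses polynomially many evaluations in $n$. This follows from $\sum_j\rho_S(h^{(j)})^2\le4\operatorname{dist}(h,\operatorname{Fix}(S))^2$. In Case 2 we claim only that the number is finite. Randomized methods are not covered by Theorem 3.7.

## 4. Consequences for other split problems

### 4.1. The split variational inequality problem

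Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex. Let $f$ and $g$ be monotone and $\kappa$-Lipschitzian on all of $\mathcal H_1$ and $\mathcal H_2$, respectively. We seek a solution $x$ of the variational inequality for $f$ on $C$ such that $Ax$ solves the one for $g$ on $Q$. For $0<\mu<1/\kappa$, this is the SCFP for the extragradient operators

$$U:=P_C\bigl(I-\mu fP_C(I-\mu f)\bigr),\qquad T:=P_Q\bigl(I-\mu gP_Q(I-\mu g)\bigr).$$

When a solution exists, they are quasi-nonexpansive [10, Lemma 4.3]. They need not be nonexpansive [8, Theorem 3.2], but they still allow the faster order.

**Corollary 4.1.** *Suppose that $\|A\|\le1$ and that a solution lies within distance $1$ of $x_0$. There is an algorithm using only $U$, $T$, $A$ and $A^*$ that converges strongly to the solution nearest to $x_0$. After finitely many evaluations and at most $n$ applications, it provides a point with $r(\hat x)\le1800/n$.*

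**Proof.** Put $\nu:=\mu\kappa<1$ and $V:=P_C(I-\mu f)$. Then $V$ is $2$-Lipschitzian and $U$ is $3$-Lipschitzian. Let $R$ be the resolvent of the maximal monotone operator $\mu(f+N_C)$, where $N_C$ is the normal cone. It is nonexpansive and satisfies $Rx=P_C(x-\mu f(Rx))$. Nonexpansiveness of $P_C$ gives

$$\|Ux-Vx\|\le\nu\|x-Vx\|,\qquad\|Rx-Vx\|\le\nu\|x-Rx\|.$$

It follows that

$$(1-\nu)^2\rho_R\le\rho_U\le(1+\nu)^2\rho_R .$$

In particular $\operatorname{Fix}(U)=\operatorname{Fix}(R)$. By Proposition 2.4, the extragradient operators that have a fixed point and the given value of $\nu$ form a class with the segment property. Apply Theorem 3.4 with $L=3$ and $\sigma=0$. $\square$

### 4.2. The split common null point problem

For maximal monotone operators $B_1$ and $B_2$, we seek $x$ with $0\in B_1x$ and $0\in B_2(Ax)$. This is the SCFP for the resolvents of $B_1$ and $B_2$.

**Corollary 4.2.** *If $B_1$ and $B_2$ are accessed through $U=(I+B_1)^{-1}$ and $T=(I+B_2)^{-1}$, then the optimal worst-case residual after $n$ applications, in the sense of Definition 2.5, has order $1/n$.*

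**Proof.** The resolvents of maximal monotone operators with zeros are exactly the firmly nonexpansive operators with fixed points. This class is admissible, and it has the segment property by Proposition 2.4. Apply Theorem 3.2(a). $\square$

### 4.3. Moudafi's problem with fixed point constraints

Let $A:\mathcal H_1\to\mathcal H_3$ and $B:\mathcal H_2\to\mathcal H_3$ be linear with norms at most $1$, all three spaces being $\ell_2$. We seek

$$x\in\operatorname{Fix}(U),\quad y\in\operatorname{Fix}(T)\quad\text{with}\quad Ax=By .$$

For metric projections this is the problem in [10, Section 4.3]. Assume that a solution lies within distance $1$ of the starting pair. We measure the residual by $\rho_U(x)+\rho_T(y)+\|Ax-By\|$ and count applications of $A$, $B$ and their adjoints.

**Corollary 4.3.** *Let $U$ and $T$ range over an admissible class $\mathcal C$. For deterministic methods making finitely many evaluations and at most $n$ applications, the optimal worst-case residual has order $1/n$ if $\mathcal C$ has the segment property, and order $1/\sqrt n$ otherwise.*

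**Proof.** The problem is the SCFP for $U\times T\in\mathcal C$, the zero operator on $\mathcal H_3$, and the linear map $(x,y)\mapsto(Ax-By)/\sqrt2$. Each application of this map or its adjoint costs two counted applications. So the upper bounds follow from Theorem 3.2.

Conversely, take an SCFP instance with $x_0=0$ and put $B=I$. The new problem has a solution of norm at most $\sqrt2$, and

$$r(x)\le\rho_U(x)+\rho_T(y)+(1+L)\|Ax-y\|\quad\text{for all }x,y .$$

After scaling by $\sqrt2$, any method for the present problem therefore gives a method for such SCFP instances, with the residual increased by at most a constant factor. The lower bounds of Theorem 3.2 were proved with $x_0=0$, so they carry over. $\square$

## References

[1] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006) 697–725.

[2] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

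[3] R.E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38 (1981) 304–314.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441–453.

[5] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points II: first-order methods, Math. Program. 185 (2021) 315–355.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[8] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, in: Proc. AISTATS, PMLR 151, 2022; arXiv:2110.04261.

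[9] O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, in: Proc. COLT, PMLR 125, 2020.

[10] R. Kraikaew, S. Saejung, On split common fixed point problems, J. Math. Anal. Appl. 415 (2014) 513–524.

[11] G. Lan, Y. Ouyang, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996.

[12] A. Moudafi, A note on the split common fixed-point problem for quasi-nonexpansive operators, Nonlinear Anal. 74 (2011) 4083–4087.

[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[14] Yu. Nesterov, A method of solving a convex programming problem with convergence rate O(1/k²), Soviet Math. Dokl. 27 (1983) 372–376.

[15] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proc. ICML, PMLR 162, 2022.

[16] S. Saejung, Halpern's iteration in Banach spaces, Nonlinear Anal. 73 (2010) 3431–3439.

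[17] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, in: Advances in Neural Information Processing Systems 24, 2011.

[18] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[19] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945) 83–93.
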